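# Louvain Reaches the Exact Recovery Threshold in Two-Community Block Models with Power-Law Exponent between 2 and 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The Louvain algorithm is a standard tool for clustering large networks, which are typically sparse and have heavy-tailed degrees. Its known recovery guarantees concern a different situation: a modified algorithm, started from a balanced partition, on homogeneous graphs of polynomial degree.

We analyze Louvain itself, started from singletons, with a random first sweep and a fixed tie rule. The input is a two-community degree-corrected block model with a fixed signal strength $\theta\in(0,1)$. Expected degrees follow a power law with exponent $2<\tau<5/2$ and range from $d=n^{o(1)}$ to $\sqrt n$. We prove that if $d(1-\sqrt{1-\theta^2})\ge(1+\varepsilon)\log n$, then with high probability Louvain outputs exactly the two communities in time $O(m\log n)$, where $m$ is the number of edges. This is the information-theoretic threshold, including the constant. For $d\ge(1+\varepsilon)\log n$, one sweep already classifies all but $o(n)$ vertices correctly.

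## 1 Introduction

Local search is among the most used approaches to graph clustering. Its worst-case behavior is poor, so an explanation of its success has to use properties of the input. The usual way to look for one is to plant a partition in a random graph and ask whether the heuristic finds it.

**Modularity and the Louvain algorithm.** Louvain [8] puts every vertex in its own cluster and then moves vertices, one at a time, so as to increase modularity. When no move helps, it contracts the clusters and starts again. It is told neither the number of communities nor their sizes.

Cohen-Addad, Kosowski, Mallmann-Trenn and Saulpic [9] asked what this algorithm produces on real networks. They proved that a variant, which starts from a random bisection and swaps pairs of vertices, recovers the two-block Stochastic Block Model when $(p-q)/\sqrt p\ge 200n^{-1/6+\varepsilon}$. For a fixed ratio $q/p$ this requires average degree above $n^{2/3}$. Their experiments suggest that the original algorithm works close to the information-theoretic threshold, at logarithmic degree.

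We prove a statement of this kind for graphs that share a prominent feature of social networks, namely power-law degrees. The proof relies on this feature. The vertices of high degree create the first large clusters and then align them with the communities.

### 1.1 Our Results

We use a degree-corrected block model [13] on $V=\{1,\dots,n\}$. Fix $\tau\in(2,5/2)$ and $\theta\in(0,1)$. Independent uniform labels $\sigma_v\in\{\pm1\}$ define the communities $V_+$ and $V_-$. Distinct vertices $u,v$ are joined independently with probability

$$p_{uv}=(1+\theta\sigma_u\sigma_v)\frac{w_uw_v}{W},\qquad w_v=d\Big(\frac{n+i_0}{v+i_0}\Big)^{1/(\tau-1)},\qquad W=\sum_v w_v, \tag{1}$$

where $i_0$ is chosen so that $w_1=\sqrt n$. The graph is simple. Its expected degrees range asymptotically from $d$ to $\sqrt n$ and have average $\Theta(d)$. We call this model $\mathrm{SBM}_\tau(n,d,\theta)$. Throughout, $\varepsilon>0$ is fixed, $d\le n^{o(1)}$, and w.h.p. means with probability $1-o(1)$. Louvain is the algorithm of Section 2.

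**Theorem 1.1** (One Sweep). *Let $G\sim\mathrm{SBM}_\tau(n,d,\theta)$ with $d\ge(1+\varepsilon)\log n$. W.h.p., after the first sweep of Louvain there are two clusters that differ from $V_+$ and $V_-$ in $o(n)$ vertices. The same holds for every partition whose modularity is at least as large, and in particular for the output of Louvain.*

The theorem therefore applies to any method that begins with this sweep and never lowers modularity, such as Leiden [17] with the same tie rule.

**Theorem 1.2** (Exact Recovery). *Let $G\sim\mathrm{SBM}_\tau(n,d,\theta)$ with $d(1-\sqrt{1-\theta^2})\ge(1+\varepsilon)\log n$. W.h.p., Louvain outputs exactly $\{V_+,V_-\}$, after $O(\log n)$ sweeps and $O(m\log n)$ operations.*

The constant cannot be improved by any algorithm.

**Proposition 1.3** (proved in SuppMat A). *If $d\ge\varepsilon\log n$ and $d(1-\sqrt{1-\theta^2})\le(1-\varepsilon)\log n$, then every algorithm outputs $\{V_+,V_-\}$ with probability $o(1)$.*

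The exponent $5/2$ arises as follows. A vertex of weight $w$ responds to a small imbalance in a cluster with a bias proportional to $\sqrt w$, and it adds weight $w$ to the cluster it joins. The amplification of the imbalance is thus governed by the $3/2$-moment of the degrees, which diverges when $\tau<5/2$.

### 1.2 Comparison to Previous Work

The closest work is [9], which continues a line of research on local search for planted bisection going back to Jerrum and Sorkin [12]. Cohen-Addad, Mallmann-Trenn and Saulpic [10] treat more communities with a parallel variant, again from a balanced random start. Bhamidi et al. [6] show that modularity has the overlap gap property when there are at least three blocks. We know of no earlier recovery guarantee for Louvain from singletons in a sparse block model. Our theorems do not imply those of [9], because they do not cover homogeneous degrees.

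We borrow two ideas from [9]: the square-root response of a vertex to an imbalance, and a union bound over the states that the algorithm can reach. The exponent $5/2$ appears in the mean-field study of majority dynamics by Zhou and Lipowsky [19]. The growth of a cluster from the hubs downwards resembles bootstrap percolation on power-law graphs, studied by Amini and Fountoulakis [2]. Here, however, the algorithm must create its own seeds, and the clusters compete. The escape from zero imbalance is a quantitative argument in the spirit of Pemantle [15].

Sharp thresholds for exact recovery are due to Abbe, Bandeira and Hall [1] and to Mossel, Neeman and Sly [14]. See [3, 11] for degree-corrected models. Proposition 1.3 and our final clean-up step adapt standard arguments from this literature. The consistency of the modularity *maximizer* goes back to [7, 18]. Our contribution is the analysis of the first sweep.

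### 1.3 Roadmap

Section 2 defines the algorithm. Section 3 shows that two sufficiently imbalanced clusters lead to recovery. Section 4 shows that such clusters arise from singletons. The proofs are in the supplementary material.

## 2 Preliminaries and Notations

**The Louvain algorithm.** Write $e(v,X)$ for the number of neighbors of $v$ in $X$, and $\mathrm{vol}(X)=\sum_{v\in X}\deg v$. The modularity of a partition is
$$Q=\frac1{2m}\sum_{X}\sum_{u,v\in X}\Big(1_{u\sim v}-\frac{\deg u\,\deg v}{2m}\Big).$$
When $v$ is *visited*, it is placed in the cluster $X$, among its own and those of its neighbors, that maximizes $Q$. Equivalently, it maximizes the gain
$$\Gamma(v,X)=e(v,X)-\deg v\cdot\mathrm{vol}(X\setminus\{v\})/2m. \tag{2}$$
Ties favor its own cluster, and then the cluster containing the smallest-numbered vertex.

A *sweep* visits every vertex once and costs $O(m)$ operations. Louvain starts from singletons and sweeps until no vertex moves. It then contracts each cluster and repeats on the resulting weighted graph, stopping when a level makes no move. The first sweep uses a uniformly random order. Later orders are arbitrary.

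**Notation.** Put $\alpha=\tau-2\in(0,1/2)$ and $M=\sqrt n$, so that $W=\Theta(nd)=M^{2+o(1)}$. For a set $X$, let $w(X)=\sum_{v\in X}w_v$. Its *mass*, *imbalance* and *pair weight* are
$$x_X=\frac{w(X)}W,\qquad y_X=\frac1W\sum_{v\in X}\sigma_vw_v,\qquad \Pi(X)=\sum_{\{u,v\}\subseteq X,\ u\neq v}w_uw_v .$$
Let $g(x)=\min(1,dx)^\alpha$. By (1), the vertices with weight in $[z,2z]\subseteq[d,M]$ have mass $\Theta((d/z)^\alpha)$. Hence, for $k=1,2$,
$$\sum_v w_v\min(w_v,z)^k=O(Wd^\alpha z^{k-\alpha}),\qquad \sum_vw_v\min(1,w_vx)=O(Wg(x)). \tag{3}$$
A vertex is *light* if $w_v\le\bar d:=d\log d$, *heavy* otherwise, and a *hub* if $w_v\ge M/2$. We cut $[d,M]$ into *bins* whose endpoints have ratio $1+\Theta(1/d)$. Each bin holds $\Omega(n^{1/4})$ vertices.

**Time.** We generate the first sweep by visiting each vertex at an independent exponential time of mean 1. Let $U_t$ be the set visited by time $t$, and $Z_t$ the set of unvisited heavy vertices. During this sweep, a visited vertex never moves again, and each cluster has at most one unvisited member. Set
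$$\rho=\alpha/100,\qquad t_1=d^{-1-\rho},\qquad t_2=J/d,$$
where the large constant $J$ is chosen last. The letters $c,C$ denote positive constants that may change from line to line. Numbered constants do not depend on $J$. Except in Proposition 1.3, we assume $d\ge(1+\varepsilon)\log n$.

**Lemma 2.1** (proved in SuppMat A). *The following hold w.h.p.*

- **(P0)** *For all $t$, both $U_t\cap V_+$ and $U_t\cap V_-$ have mass $(1-e^{-t})/2+O(n^{-1/5})$. Each community holds a fraction $1/2+O(n^{-1/10})$ of the weight of each bin, and $U_{t_2}$ holds at most a fraction $2t_2$.*
- **(P1)** *$cw_v\le\deg v\le Cw_v$ for all $v$, and $2m=(1+O(n^{-1/5}))W$.*
- **(P2)** *For heavy $u$ and $t\le t_1$, the quantities $\deg u$ and $e(u,Z_t)$ equal $w_u$ and $\sum_{v\in Z_t}p_{uv}$, respectively, up to relative error $O((\log d)^{-1/4})$. The error is $O(n^{-1/6})$ if $w_u\ge M^{0.7}$.*
- **(P3)** *Every $v$ has a neighbor $\ell\notin U_{t_1}$ of weight $O(d)$ that has no neighbor in $U_{t_1}\setminus\{v\}$.*
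- **(P4)** *Outside a set of mass $d^{-10}$, every $v$ has degree $(1\pm d^{-1/4})w_v$ and at least $cw_v$ neighbors of weight at most $2d$.*
- **(P5)** *Let $\mathbf D=\mathrm{diag}(w)$ and $\mathbf N_{uv}=1_{u\sim v}-\frac{\deg u\deg v}{2m}-\theta\sigma_u\sigma_v\frac{w_uw_v}W$. Then $\|\mathbf D^{-1/2}\mathbf N\mathbf D^{-1/2}\|\le C_0/\sqrt d$.*

*The event $\mathcal E$ that (P2) holds and (P3) holds for all heavy $v$ has probability at least $1-n^{-20}$.*

From now on we condition on the labels. The *drift* of a process is the rate of its compensator. When several estimates depend on one another, we stop the process as soon as one fails, and show that each has probability $o(1)$ of being the first to fail.

## 3 Warm Start

Once two clusters have opposite imbalances that are large multiples of $1/d$, a typical vertex can tell where it belongs. The bound (P5) controls the noise from all clusters at once.

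**Lemma 3.1** (proved in SuppMat B). *For every $c_2>0$, the following holds if $J$ is large enough. Suppose that at time $t_2$ there are clusters $A,B$ with $y_A,-y_B\ge c_2t_2$, and that every other cluster has mass $o(t_2)$. Then w.h.p., at the end of the sweep, $A\triangle V_+$ and $B\triangle V_-$ have mass $o(1)$.*

Modularity then keeps the algorithm near the planted partition, and later sweeps remove the remaining errors.

**Lemma 3.2** (proved in SuppMat B). *W.h.p., if the conclusion of Lemma 3.1 holds, then so does the conclusion of Theorem 1.1. Under the hypothesis of Theorem 1.2, so does the conclusion of that theorem.*

## 4 Cold Start

By Section 3, both theorems follow from the next statement.

**Proposition 4.1.** *There is $c_2>0$ such that, for every fixed $J\ge2$, the hypothesis of Lemma 3.1 holds w.h.p.*

Here is the outline. At first, each visited vertex pairs up with a neighbor of low degree. Occasionally a heavy vertex is adjacent to both members of a pair and joins it. When this happens twice to the same cluster, that cluster grows explosively. These events are so rare that the first such cluster grows alone. Its imbalance is unstable, so it aligns with one community and absorbs that community's hubs. The second one is then forced to align with the other community. Together they suppress any third.

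By (P3), each vertex visited before $t_1$ has a singleton neighbor of weight $O(d)$, which offers gain $1-o(1)$. So a vertex that moves either has at least two edges to its new cluster, or makes a *single-edge move* to a cluster of volume $O(d)$. In particular, the vertices of $Z_t$ remain singletons. We may therefore forbid moves to these singletons before $t_1$, since w.h.p. this does not change the run.

### 4.1 The Probability of Joining a Cluster

Louvain reads degrees, so its past depends on edges at unvisited vertices. However, it cannot tell *which* vertices of $Z_t$ those edges lead to.

For $t<t_1$, let $\mathcal F_t$ record the visits so far, the number $m$, the graph $G[V\setminus Z_t]$, and the numbers $e(u,Z_t)$ for $u\notin Z_t$. For $t\ge t_1$, let it record the visits so far and all of $G$. This is a filtration, and the run is adapted to it.

**Lemma 4.2** (proved in SuppMat C). *Let $t<t_1$ and $v\in Z_t$. Given $\mathcal F_t$, the edges from $v$ to $V\setminus Z_t$ are independent, with probabilities*
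$$\pi_{uv}=(1+O(1/d))\,p_{uv}\,\frac{e(u,Z_t)}{\sum_{z\in Z_t}p_{uz}} .$$

Thus $\pi_{uv}=(1+o(1))p_{uv}$ for heavy $u$. For light $u$ we have $\pi_{uv}\le p_{uv}\log d$, and $\pi_{uv}\ge cw_v/W$ if $u$ has a neighbor in $Z_t$. For every cluster $X$ it follows that
$$\mathbb P[e(v,X)\ge2\mid\mathcal F_t]\le M^{o(1)}w_v^2\,\Pi(X)/W^2. \tag{4}$$
By Doob's inequality, w.h.p. $\mathbb P[\mathcal E^c\mid\mathcal F_t]\le n^{-10}$ at all times. We may thus use $\mathcal E$ in conditional estimates, and we omit the resulting negligible errors.

Fix a small constant $\mu>0$, determined in Lemmas 4.5 and 4.8. A cluster is *positive* if $y\ge\mu x/4$, *negative* if $y\le-\mu x/4$, and *polarized* in either case.

Let $A$ be positive and let $B$ be negative or absent. All statements below have mirror images with the signs exchanged. Put $\xi_X=\mathrm{vol}(X)/2m$. We call the random edges of a vertex $v$ *regular* if they are independent, have probabilities $o(1)$, and
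$$\mathbb E\,e(v,X)=(1+o(1))w_v(x_X+\theta\sigma_vy_X),\qquad \xi_X=(1+o(1))x_X\qquad(X=A,B). \tag{5}$$

Let $\delta=(\log d)^{-1/5}$, and for $s\in[1-\delta,1+\delta]$ consider
$$e(v,A)>1+sw_v\xi_A,\qquad e(v,A)-e(v,B)>sw_v(\xi_A-\xi_B). \tag{6}$$
The second inequality is dropped if $B$ is absent, and is read as $\ge$ if ties favor $A$. For $v\in V_+$, let $\mathcal J_v$ be the event that both hold for all $s$. For $v\in V_-$, let it be the event that each holds for some $s$.

Call $v$ *undisturbed* if it is a singleton of degree $(1\pm\delta/2)w_v$, has a singleton neighbor of weight $O(d)$, and has at most one edge to each cluster other than $A$ and $B$. When $x_A\ge1/M$, (2) shows that an undisturbed vertex satisfies $\sigma_v1[v\text{ joins }A]\ge\sigma_v1[\mathcal J_v]$.

**Lemma 4.3** (proved in SuppMat C). *There are $c_1>0$, independent of $\mu$, and $L=L(\mu)$ with the following property. Let $1/M\ll x_A=O(1/d)$ and $\Lambda=L\max(d,1/x_A)$. Let $Y$ be a set of vertices with regular edges such that $\sum_{v\notin Y}w_v\min(1,w_vx_A)=o(Wg(x_A))$. Then*
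$$\sum_{v\in Y,\ w_v\le\Lambda}\sigma_vw_v\mathbb P[\mathcal J_v]-\sum_{w_v>\Lambda}w_v\ \ge\ 2c_1W g(y_A^2/x_A).$$

A polarized cluster also keeps the heavy vertices of its community away from other clusters.

**Lemma 4.4** (proved in SuppMat C). *Let $v\in V_+$ have regular edges, with probabilities at most $\kappa p_{uv}$ on a cluster $X\ne A$. Then*
$$\mathbb P\big[e(v,X)\ge\max\{2,\ e(v,A)-(1+\delta)w_v\xi_A\}\big]\le C\kappa^2\min(w_v,1/x_A)^2\,\Pi(X)/W^2 .$$

We will use Lemma 4.3 to verify the following conditions, with $C_1$ independent of $\mu$:
$$\text{the drift of }y_A\text{ is at least }c_1g(y_A^2/x_A);\qquad\text{mass enters or leaves }A\text{ at rate at most }C_1g(x_A). \tag{7}$$
Set $x_0=d^{1/10}/M$. A cluster is *ready* if $x\le2x_0$ and $|y|\ge2\mu x_0$.

**Lemma 4.5** (proved in SuppMat C). *Let $\mu$ be small enough. Suppose that $A$ is ready, with $y_A>0$, at some stopping time, and that (7) holds afterwards whenever $A$ is positive. Then w.h.p. $A$ stays positive, and for all $s$ its imbalance $s$ time units later satisfies*
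$$y_A\ge \frac{c_3}{d}\min\{(ds)^{1/(1-\alpha)},\,ds\}. \tag{8}$$
*If (7) is only available up to a stopping time, the conclusion holds up to that time.*

For $s\le1$, the bound (8) is at least $c_3s^{1/(1-\alpha)}$.

### 4.2 From Singletons to Two Polarized Clusters

The *leader* of a cluster is the last vertex that entered it by a single-edge move. At that moment all other members were light. Heavy vertices that enter later are its *followers*. A cluster *ignites*, and is called *active* from then on, when it gains its second follower. Set
$$\eta=\tfrac1{200},\quad\gamma=\tfrac{\alpha\eta}3,\quad a=M^{\frac{1+\alpha}{2+\alpha}},\quad b=aM^\eta,\quad t_0=M^{\alpha-1},\quad T=M^{\alpha+\gamma}/a .$$
There are $M^{o(1)}/t_0$ hubs. Since $\alpha<1/2$, we have $a\le M^{0.6}$ and
$$T^2a^{-\alpha}M^{1-\alpha}=M^{2\gamma},\qquad TaM^{-\alpha}=M^\gamma,\qquad t_0M^{0.4}\le T\le M^{-0.09}. \tag{9}$$

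The next two lemmas show that ignitions are rare but do occur.

**Lemma 4.6** (proved in SuppMat C). *W.h.p., up to time $T$:*

1. *the inactive clusters have total pair weight at most $M^{1.95}$;*
2. *at each ignition, both followers weigh at least $M^{1-3\eta}$, and the rest of the cluster weighs at most $2b$;*
3. *ignitions occur at rate at most $M^{2\eta}/T$.*

**Lemma 4.7** (proved in SuppMat C). *Let $I$ be $[0,T/4]$ or $[T/2,3T/4]$. The following event has probability $o(1)$: no ignition occurs during $I$, and throughout $I$ there is either no active cluster or a single polarized one.*

The symmetry between the communities is broken in the next lemma.

**Lemma 4.8** (proved in SuppMat C). *Let $\mu$ be small enough. Consider the first or second cluster to ignite, at a time at most $3T/4$. Suppose that during the next $t_0M^{8\eta}$ time units one of the following holds:*

- *(i) it is the only active cluster;*
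- *(ii) the only other active cluster is positive and has mass at least $M^{-2/3}$.*

*Then w.h.p. it becomes ready within that time. In case (ii) it is negative.*

**Lemma 4.9** (proved in SuppMat C). *W.h.p. the following holds at all times before $t_1$. Let $A$ be positive and $B$ negative or absent, both taken among the first two clusters to ignite by time $T$, with $x_A\gg1/M$. If the total pair weight $\Pi$ of the remaining clusters satisfies $\min(M,1/x_A)^2\,\Pi\le M^{3.99}$, then (7) holds.*

We now combine these lemmas. By Lemma 4.7, a first cluster $A$ ignites by time $T/4$. By Lemma 4.6(3) and (9), w.h.p. no ignition occurs within time $t_0M^{1/3}$ after the first one, or after the second one.

So $A$ becomes ready by Lemma 4.8(i). By symmetry, assume it is positive. Lemmas 4.6(1), 4.9 and 4.5 keep it positive and give $y_A\ge M^{-2/3}$ before any other ignition.

By Lemma 4.7, a second cluster $B$ ignites by time $3T/4$. By Lemma 4.8(ii), it becomes ready and negative before time $4T/5$. Until then $\Pi(B)\le M^{2+o(1)}$, so Lemma 4.9 still applies to $A$, with $B$ counted among the remaining clusters. Afterwards it applies to both, and $-y_B\ge M^{-2/3}$ before any third ignition.

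From that moment, Lemma 4.4 lets us replace $w_v$ by $\min(w_v,M^{2/3})$ in the bound (4) on the probability of joining an inactive cluster. By (3), this lowers the rate in Lemma 4.6(3) by a factor $M^{-(1-\alpha)/3+o(1)}$. So w.h.p. there is no third ignition by time $T$. At time $T$, the clusters other than $A$ and $B$ therefore have total pair weight at most $M^{1.95}$.

### 4.3 From Two Polarized Clusters to the Warm Start

It remains to show that the other clusters do not interfere while $A$ and $B$ grow.

**Lemma 4.10** (proved in SuppMat C). *W.h.p., throughout $[T,t_1]$, the clusters other than $A,B$ have total pair weight at most $M^{2.1}$.*

By Lemma 4.9, this gives (7) for both clusters up to $t_1$. After $t_1$, light vertices can no longer be neglected, and we replace Lemma 4.2 by a union bound over states.

**Lemma 4.11** (proved in SuppMat C). *W.h.p., throughout $[t_1,t_2]$, (7) holds for $A$, its mirror image holds for $B$, and every other cluster has mass at most $d^{-1-9\rho}$.*

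Now (8), with $s\ge t_2/2$, proves Proposition 4.1 with $c_2=c_3/2$. Choosing $J$ as in Lemma 3.1 completes the proofs of Theorems 1.1 and 1.2.

## 5 Broader Impact

Degree heterogeneity is usually treated as a nuisance in community detection. In the model studied here, it drives a parameter-free greedy heuristic to the statistically optimal threshold.

The result is asymptotic, and we make no claim about the graph sizes at which this mechanism becomes visible. It assumes two communities, a fixed $\theta$, and maximum weight $\sqrt n$. The proof uses $\tau<5/2$ in an essential way, but we do not prove that Louvain fails for larger exponents.

# Supplementary Material

## A The Scale-Free Block Model

*Proof of Lemma 2.1.* Since $\sum_vw_v^2\le MW$, Hoeffding's inequality gives (P0) with probability $1-n^{-\omega(1)}$. For uniformity in $t$, use a polynomial grid and monotonicity. In particular, $\mathbb E\deg v=(1+O(n^{-1/5}))w_v$.

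Chernoff bounds give (P1). For its lower bound, the failure probability at $v$ is at most $e^{-(1-c')w_v}$, where $c'\to0$ as $c\to0$, and $w_v\ge(1+\varepsilon)\log n$. They give (P2) because $Z_t$ is independent of $G$, takes at most $n$ values, and satisfies $\sum_{v\in Z_t}p_{uv}\ge cw_u(\log d)^{-\alpha}$. Each vertex violates (P4) with probability at most $e^{-c\sqrt d}$, so Markov's inequality gives (P4).

For (P3), fix $v$ and the visiting times. For each $\ell\notin U_{t_1}\cup\{v\}$ of weight at most $Kd$, consider the event that $\ell\sim v$ and $\ell$ has no neighbor in $U_{t_1}\setminus\{v\}$. These events are independent, and have probabilities $(1-o(1))p_{\ell v}$ because $dt_1\to0$. For a large constant $K$, the probabilities sum to at least $w_v(1+\varepsilon/2)/(1+\varepsilon)$. So none of the events occurs with probability at most $n^{-1-\varepsilon/2}$, and with probability $n^{-\omega(1)}$ if $v$ is heavy.

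For (P5), let $\mathbf A$ be the adjacency matrix. The entries of $\mathbf D^{-1/2}(\mathbf A-\mathbb E\mathbf A)\mathbf D^{-1/2}$ are at most $1/d$ in absolute value, and the variances in each row sum to at most $2/d$. By Fact D.3, its norm is $O(d^{-1/2})$. Applying it to $\mathbf D^{1/2}\mathbf 1$ and using (P0) gives $\|\mathbf D^{-1/2}(\deg-w)\|=O(\sqrt{W/d})$. Hence replacing $\deg\deg^{\top}/2m$ by $ww^\top/W$ costs $O(d^{-1/2})$ in the normalized norm. The diagonal costs $O(M/W)$. ∎

*Proof of Proposition 1.3.* Let $S$ consist of the $\lceil n^{1-\varepsilon/2}\rceil$ lightest vertices. They have weight $(1+o(1))d$. W.h.p. none of them has more than $K=\lceil4/\varepsilon\rceil$ neighbors in $S$.

Put $k=\lfloor d\sqrt{1-\theta^2}/2\rfloor$. For $v\in S$, consider the event that, outside $S$, it has exactly $k$ neighbors in its own community and $k+K+1$ in the other. A sum of independent Bernoulli variables equals $k$ with probability at least $\prod_i(1-p_i)\,(\sum_ip_i-k\max_ip_i)^k/k!$. The two means are $(1+o(1))d(1\pm\theta)/2$, so by Stirling's formula the event has probability at least
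$$e^{-d+2k-o(d)}\ge n^{-1+\varepsilon-o(1)}.$$
These events are independent, so w.h.p. one occurs.

Flipping the label of that vertex multiplies the likelihood of its edges by at least $(1+\theta)/(1-\theta)$. By (P0), it multiplies the likelihood of its non-edges by $1+o(1)$. So w.h.p. the planted partition does not maximize the posterior. The posterior maximizer has the largest success probability among all estimators, which proves the claim. ∎

## B Proofs of Section 3

*Proof of Lemma 3.1.* Put $\beta=\min(c_2,1)/10$, $\bar t=\min(t,1)$ and $X^\circ=X\cap U_t$. The *correct* cluster is $A$ for $V_+$ and $B$ for $V_-$. Let $F(t)$ be the mass of the vertices visited in $(t_2,t]$ that were not placed correctly. As long as $F(t)\le\beta\bar t/4$, (P0) gives
$$y_{A^\circ}\ge2\beta\bar t,\qquad y_{B^\circ}\le-2\beta\bar t,\qquad|y_{X^\circ}|\le\beta\bar t\quad(X\ne A,B).$$

A cluster has at most one unvisited member, so for unvisited $v$,
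$$\big|\Gamma(v,X)-\theta\sigma_vw_vy_{X^\circ}-(\mathbf N\mathbf 1_{X^\circ})_v\big|\le1 .$$
Take $J>4/(\theta\beta)$. Then $v$ is placed correctly unless $|(\mathbf N\mathbf 1_{X^\circ})_v|\ge\theta\beta\bar tw_v/4$ for some $X$. By (P5),
$$\sum_X\sum_v\frac{(\mathbf N\mathbf 1_{X^\circ})_v^2}{w_v}\le\frac{C_0^2}d\,w(U_t)\le\frac{2C_0^2\,\bar t\,W}d .$$
Hence the drift of $F$ is at most $C_2/(d\bar t)$, where $C_2=32C_0^2/(\theta\beta)^2$.

The integral of this drift is at most $(C_2/d)\log(t/t_2)\le C_2t/J$ for $t\le1$, and it is $o(1)$ for all $t\le\sqrt d$. For large $J$ it stays below $\beta\bar t/8$. The martingale part has variance $O(M/W)=o(t_2^2)$. So by Fact D.2, w.h.p. the bound on $F$ persists and $F(\sqrt d)=o(1)$. The vertices visited after time $\sqrt d$ have mass $o(1)$. ∎

*Proof of Lemma 3.2.* By (P5), every partition has modularity
$$Q=\theta\sum_Xy_X^2+O(d^{-1/2}).$$
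So the partition after the first sweep, and every partition of at least that modularity, has $\sum_Xy_X^2\ge1/2-o(1)$. The positive $y_X$ sum to at most $1/2+o(1)$, and so do the absolute values of the negative ones. Thus some cluster has $y\ge1/2-o(1)$ and another has $y\le-1/2+o(1)$. These differ from $V_+$ and $V_-$ by mass $o(1)$, hence by $o(n)$ vertices. This proves Theorem 1.1.

One move transfers mass $o(1)$, so throughout the first level these two clusters are $A$ and $B$.

Assume now the hypothesis of Theorem 1.2, and let $\Delta_v=e(v,V_{\sigma_v})-e(v,V_{-\sigma_v})$. With $e^{2s}=(1+\theta)/(1-\theta)$,
$$\mathbb E\,e^{-s\Delta_v}\le\exp\big(-(1-\sqrt{1-\theta^2}-o(1))w_v\big).$$
Hence, for a small $c_0>0$, w.h.p. $\Delta_v\ge c_0w_v$ for all $v$.

Let $E$ be the current set of misplaced vertices. Both $A$ and $B$ have volume $(1+o(1))m$. So the correct cluster offers $v$ gain at least $(c_0/2-o(1))w_v-e(v,E)$, and every other cluster offers at most $e(v,E)$. Thus $v$ is placed correctly unless $e(v,E)\ge c_0w_v/5$.

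Let $E_i$ be the misplaced set after sweep $i$, and let $S=E_i\cup E_{i+1}$. During sweep $i+1$ we have $E\subseteq S$. By (P1) and (P5),
$$\frac{c_0}5w(E_{i+1})\le\sum_{v\in S}e(v,S)\le C(x_S+d^{-1/2})\,w(S)=o(w(S)).$$
So $w(E_{i+1})\le w(E_i)/2$. After $O(\log n)$ sweeps, $E$ is empty and no vertex moves. The contracted graph has two nodes. Merging them would lower the modularity from $\theta/2+o(1)$ to $0$, so Louvain stops. ∎

## C Proofs of Section 4

*Proof of Lemma 4.2.* Given the other data in $\mathcal F_t$, the value of $m$ constrains only the edges inside $Z_t$. So the neighborhoods in $Z_t$ of the vertices $u\notin Z_t$ are independent, each conditioned on its size.

Fix $u$, and put $r_z=p_{uz}/(1-p_{uz})$. Conditioned on having size $k$, its neighborhood is a given set with probability proportional to the product of the $r_z$ over that set. The inclusion probabilities therefore satisfy
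$$\pi^{(k)}_v=\frac{k\,r_v(1-\pi_v^{(k-1)})}{\sum_{z\in Z_t}r_z(1-\pi_z^{(k-1)})}.$$
For $k\le e(u,Z_t)$ we have $k\max_zr_z/\sum_zr_z=O(1/d)$, by (P2) for heavy $u$ and by (P1) for light $u$. Induction on $k$ shows that all these probabilities are $O(1/d)$. Substituting this back into the identity proves the lemma. ∎

*Proof of Lemma 4.3.* Write $x=x_A$, $y=y_A$ and $\psi(w)=\min(1,wx)$. Since $\mathbb P[e(v,A)\ge1]=O(\psi(w_v))$, the omission of $V\setminus Y$ costs $o(Wg(x))$. By (3), errors of $o(\psi(w_v))$ in the probabilities also cost $o(Wg(x))$. Consider a bin of weights close to some $w\le\Lambda$, and note that $wx=O(1)$.

*Removing a large $B$.* Suppose $wx_B>L$. Since $B$ is negative, Chebyshev's inequality shows that $v\in V_+$ has $e(v,B)\le(1-\delta)w_v\xi_B$, except with probability $O(1/(\mu^2L))$. On this event, the first inequality in (6) implies the second. By independence, dropping $B$ therefore changes $\mathbb P[\mathcal J_v]$ by $O(\psi(w)/(\mu^2L))$. For $v\in V_-$, dropping $B$ can only increase $\mathbb P[\mathcal J_v]$. So, at this cost, we may assume that $B$ is absent or $wx_B\le L$.

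*Rounding.* Call the bin *resonant* if $sw'\xi_A$ or $sw'|\xi_A-\xi_B|$ is a positive integer for some $w'$ in the bin and some $|s-1|\le\delta$. The second quantity is ignored when $B$ has been dropped. These quantities are bounded, so resonant bins hold an $o(1)$ fraction of each dyadic weight range, and we discard them.

In any other bin, $\mathcal J_v$ is the same condition on the integer pair $(e(v,A),e(v,B))$ for every $v$. This condition is increasing in the first coordinate and decreasing in the second.

*Comparison.* By Fact D.1 and (5), we may replace the two counts by independent Poisson variables with means $w(x_X+\theta\sigma_vy_X)$, at a cost of $o(\psi(w))$. Changing $\sigma_v$ from $-1$ to $+1$ raises the first mean and lowers the second. By (P0), each bin therefore contributes a nonnegative amount, up to the errors already allowed.

Now let $z=\max(d,Kx/y^2)$ for a large constant $K=K(\theta)$, and take $w\in[z,2z]$. The first inequality in (6) has probability at least $0.9$ for $V_+$ and at most $0.1$ for $V_-$. For $V_+$, the second count is at most its mean with probability at least $1/e$, and in that case the first inequality implies the second. So the two probabilities differ by at least $0.2$.

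For large $L$ we have $2z\le\min(\Lambda,M)$, and these bins contribute $\Omega(Wg(y^2/x))$, with a constant independent of $\mu$ and $J$. The errors, together with the weight above $\Lambda$, total
$$O\big(L^{-\alpha}+1/(\mu^2L)+o(1)\big)\,Wg(x).$$
Since $g(y^2/x)\ge(\mu/4)^{2\alpha}g(x)$, a large enough $L$ completes the proof. ∎

*Proof of Lemma 4.4.* We have $q:=\mathbb E\binom{e(v,X)}2\le4\kappa^2w_v^2\Pi(X)/W^2$. Let $h=\theta\mu w_vx_A/8$. If $h\le2$, the bound $q$ suffices. Otherwise, a Chernoff bound gives $e(v,A)-(1+\delta)w_v\xi_A\ge h$, except with probability $e^{-ch}$. By independence, the probability in question is at most $qe^{-ch}+\mathbb P[e(v,X)\ge h]\le Cq/h^2$. ∎

*Proof of Lemma 4.5.* Suppose that $x_A\le r$ and $y_A\ge\mu r$, as is the case initially with $r=2x_0$. Run the process for time $r/(2C_1g(2r))$, stopping early if $x_A>2r$ or if $y_A$ leaves $(\mu r/2,2\mu r)$. Until then $A$ is positive, and $y_A^2/x_A\ge\mu^2r/8$.

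By (7), the integrated drift of $x_A$ is at most $r/2$. The drift of $y_A$ is positive, and over the full period it would integrate to at least
$$\frac{c_1}{2C_1}\Big(\frac\mu4\Big)^{2\alpha}r\ \ge\ 2\mu r .$$
The last inequality holds for small $\mu$ because $2\alpha<1$.

Jumps are at most $M/W$, so both martingale parts have variance at most $rM/W$. By Fact D.2, they stay below $\mu r/2$ in absolute value, except with probability $O(M/(Wr))$. In that case the period ends with $y_A\ge2\mu r$ and $x_A\le2r$, and we repeat with $2r$.

The failure probabilities sum to $O(M/(Wx_0))=o(1)$. The periods up to and including scale $r$ last $O(r/g(r))$ in total. Inverting this relation gives (8). ∎

*Proof of Lemma 4.6.* A cluster has $O(1)$ members when its leader enters, and each later light member enters with at least two edges. Consider sequences of $k_0$ vertices, at most one of weight above $b$, followed by $k$ light vertices that each have two earlier neighbors. For constant $k_0$ and $k$, their expected number is at most
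$$n^{k_0}\big(Cn\cdot Mb\,\bar d^{\,2}/W^2\big)^k\le n^{k_0}M^{-k/3},$$
which tends to $0$ when $k>6k_0$.

So w.h.p. a cluster with leader $u$ and no follower has $O(1)$ light members, and pair weight at most $M^{o(1)}w_u$. If $w_u\le b$ and it has exactly one follower $v$, it still has $O(1)$ light members, and pair weight at most $M^{o(1)}w_uw_v$.

A leader must have been visited, so (4) gives
$$\mathbb P[\text{by time }T,\ v\text{ is the first follower of leader }u]\le M^{o(1)}T^2w_uw_v^2/W^2. \tag{10}$$
By (3) and (9), the expected number of such pairs with $w_u>b$ is at most $M^{o(1)}T^2b^{-\alpha}M^{1-\alpha}=M^{-\gamma+o(1)}$. So w.h.p. there are none.

Let $\Sigma$ be the sum of $w_uw_v$ over the pairs with $w_u\le b$. Then
$$\mathbb E\Sigma\le M^{o(1)}T^2b^{1-\alpha}M^{2-\alpha}=aM^{1+\eta-\gamma+o(1)}.$$
So w.h.p. $\Sigma\le aM^{1+\eta}$. Also $w(U_T)\le M^{1.92}$ w.h.p., by Markov's inequality. Part 1 follows.

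By (4), the ignition rate is at most $M^{o(1)}\Sigma\sum_vw_v^2/W^2\le M^{2\eta}/T$. This is part 3.

The same calculation bounds the expected number of ignitions by $M^{\eta+o(1)}$. Restricting either follower to weight below $M^{1-3\eta}$ multiplies this bound by at most $M^{-3\eta(1-\alpha)}$, by (3). The result tends to $0$, which proves part 2. ∎

**Light members of active clusters.** Before $t_1$, light weight enters or leaves an active cluster $X$ at rate
$$O(\bar d\,\mathrm{vol}(X))=O(\bar d\,w(X)). \tag{11}$$
Let $X$ be one of the first two clusters to ignite by time $T$, and let $z\ge M^{0.9}$ be a power of 2. The light weight that enters while $w(X)\le z$ has compensator $O(\bar dt_1z)=O(zd^{-\rho}\log d)$ and jumps at most $\bar d$. By Fact D.2, a union bound over $z$, and Lemma 4.6(2), w.h.p. light members hold at most a fraction $d^{-\rho/2}$ of $w(X)$ at all times before $t_1$.

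By Lemma 4.2 and (P1)–(P2), it follows that (5) holds for these clusters, conditionally on $\mathcal F_t$, for every $v\in Z_t$. We use this in the next four proofs.

*Proof of Lemma 4.7.* For $u$ of weight in $[a,2a]$, let $\ell(u)$ be its neighbor of minimum degree, with ties going to the smallest number. By (P1) and (P3), $\ell(u)$ is light. Call $u$ *good* if $\ell(u)$ has a heavy neighbor other than $u$, and neither $\ell(u)$ nor any of its neighbors other than $u$ lies in $U_T$. A good vertex that makes a single-edge move by time $T$ joins $\{\ell(u)\}$.

We claim that $u$ is good with probability $1-o(1)$, whatever its visiting time. W.h.p. the set $S$ of its light neighbors has weight at most $M^{0.61}$ and spans no edge. Condition on $S$, on this event, and on the degrees in $S$, which w.h.p. lie in $[cd,C\bar d]$. This identifies $\ell(u)$. Its $k$ other neighbors form a sample as in the proof of Lemma 4.2, and they are all light with probability at most
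$$\Big(\frac{\sum_{z\text{ light}}r_z}{\sum_zr_z-k\max_zr_z}\Big)^k\le\big(1-c(\log d)^{-\alpha}\big)^{k}=o(1).$$
The condition on visiting times fails with probability $O(T\bar d)=o(1)$. This proves the claim.

By symmetry, assume that the active cluster $A$, if present, is positive. By (5) and Fact D.1, a vertex $v\in Z_t\cap V_-$ has $\Gamma(v,A)\le0$ with probability at least $1/3$. By (4) and Lemma 4.6(1), it has at most one edge to each inactive cluster with probability $1-o(1)$. By independence, these bounds remain valid for the other clusters if we prescribe its edges to one cluster. Divide $I$ into three equal parts.

*First part.* W.h.p. $N=Ta^{-1-\alpha}M^{2+o(1)}=M^{1+\gamma+o(1)}$ vertices of $V_-$ with weight in $[a,2a]$ are visited. At least $N/4$ of them make a single-edge move, and only $o(N)$ are not good. By (10), at most $M^{3\gamma}=o(N)$ of their clusters gain a follower by time $T$. So at least $N/5$ clusters containing a good pair $\{u,\ell(u)\}$ remain without a follower.

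*Second part.* A hub with two edges to such a cluster has gain at least $2-o(1)$ there. Since $\ell(u)$ has a neighbor in $Z_T$, Lemma 4.2 shows that each of these clusters gains a hub follower at rate at least
$$M^{-o(1)}t_0^{-1}\cdot\frac{aM}W\cdot\frac MW=aM^{-1-\alpha-o(1)} .$$
By (9), the total rate integrates to at least $M^{2\gamma-o(1)}$. So w.h.p. one of them gains a hub.

*Third part.* Another hub adjacent to both its leader and its follower joins that cluster at rate at least $aM^{-\alpha-o(1)}$. This integrates to $M^{\gamma-o(1)}$, so w.h.p. the cluster ignites. ∎

*Proof of Lemma 4.8.* Let $X$ be the cluster, with mass $x$ and imbalance $y$. We follow it while $x\le2x_0$.

*Step 1: composition.* By (3), (4) and (11), vertices of weight below $M^{0.7}$ bring weight into $X$ at rate at most $M^{0.7(2-\alpha)+o(1)}$. Over time $t_0M^{8\eta}$, this amounts to at most $M^{0.6}$ in expectation. Together with Lemma 4.6(2), this shows that w.h.p. such members weigh at most $M^{0.7}$ in total.

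Consequently (5) holds for $X$ with relative error $O(1/d)$. In case (ii), Lemma 4.4 gives the same bound on the inflow from $V_+$. So w.h.p. $w(X\cap V_+)\le3M$ in that case.

*Step 2: growth to $x_0$.* In case (i), consider the unvisited hubs with $\sigma_vy\ge0$. In case (ii), consider those in $V_-$. As in the previous proof, with probability at least $1/4$ every cluster other than $X$ offers such a hub gain less than 1, and this bound is unaffected by its edges to $X$.

If $Mx\le1/4$, it then suffices that the hub be adjacent to the first two followers. This has probability at least $M^{-6\eta-o(1)}$.

If $Mx>1/4$, then $\sigma_vy\ge0$ in case (ii) as well, because $w(X)\ge cdM$. The mean of $e(v,X)$ is at least $w_vx-o(1)$, the subtracted term in (2) is $w_vx+o(1)$, and $w_vx\ge1/8$. By Fact D.1, the hub joins $X$ with probability at least a positive constant.

Only $M^{o(1)}$ hubs are needed, so w.h.p. $x$ reaches $x_0$ within time $t_0M^{7\eta}$. In case (ii), the cluster is then ready and negative by Step 1.

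*Step 3: drift in case (i).* Start when $x$ first reaches $x_0$. Measure time in units of $x_0/g(x_0)=t_0M^{o(1)}$, and put
$$\phi=y/x_0,\qquad j=Mx_0=d^{1/10},\qquad\kappa=j^{1/2-\alpha}.$$
By (3) and (11), mass enters $X$ at rate at most $C_1g(x)$ in the original time scale. So w.h.p. $x\le2x_0$ for $s_0=1/(4C_1)$ units.

Repeat the rounding and comparison steps of Lemma 4.3, without $B$, with $\delta=1/d$, and for all weights in $[M^{0.7},M]$. Now $wx\le2j$. Resonant bins, the Poisson approximation and visited vertices therefore cost $O(j/d)$ in the drift of $\phi$. Lighter vertices and disturbed vertices cost $n^{-c}$, by (3), (4) and (11).

To bound the main term, use
$$\frac{\partial}{\partial\lambda}\mathbb P[\mathrm{Poi}(\lambda)\ge k]=\mathbb P[\mathrm{Poi}(\lambda)=k-1].$$
The threshold $k$ for joining is within 3 of $wx$. When $wx_0\ge1$, the derivative is at least $c/\sqrt{wx}$ for $\lambda\in[wx,wx+\sqrt{wx}]$. So the joining probabilities of the two communities differ by at least $c\min(1,|\phi|\sqrt{wx_0})$, in the direction of $\phi$.

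For $|\phi|\le1$, keep only the weights in $[w,2w]$, where $wx_0=\min(j/2,\phi^{-2})$. The drift $f$ of $\phi$ then satisfies
$$\operatorname{sgn}(\phi)\,f\ \ge\ c\min(\kappa|\phi|,\,|\phi|^{2\alpha})-O(d^{-0.9}). \tag{12}$$
The jumps of $\phi$ are $O(d^{-1.1})$. The rate $q$ of its squared jumps is $\Theta(1/(dj^{1+\alpha}))$: the upper bound comes from $\sum_vw_v^2$, and the lower bound from the hubs of Step 2. None of these constants depends on $\mu$.

*Step 4: escape.* For a large constant $K$, put
$$\zeta^2=\frac K{\kappa\,d\,j^{1+\alpha}}=Kd^{-1.15},\qquad h=\sqrt{\phi^2+\zeta^2},\qquad F(\phi)=\frac{\log h}\kappa+h^{1-2\alpha}.$$
Then $q/(\kappa\zeta^2)=\Theta(1/K)$. Since $\kappa\zeta^{1-2\alpha}\to0$,
$$F'=\frac{\phi}{\kappa h^2}+\frac{(1-2\alpha)\phi}{h^{1+2\alpha}},\qquad|F'|\le\frac2{\kappa\zeta},\qquad F''=\frac{\zeta^2-\phi^2}{\kappa h^4}+o\Big(\frac1{\kappa\zeta^2}\Big),$$
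and $F'''=O(1/(\kappa\zeta^3))$. Both the jumps of $\phi$ and the error term in (12) are $o(\zeta)$. Hence the drift of $F(\phi)$ is $fF'+qF''/2+o(1)$. There are two cases.

- If $|\phi|\ge\zeta/2$, then (12) gives $fF'\ge c$, with $c$ independent of $K$, while $qF''\ge-O(1/K)$.
- If $|\phi|<\zeta/2$, then $fF'\ge-o(1)$, while $qF''\ge c/K$.

For a suitable $K$, the drift of $F(\phi)$ is thus at least some $c_4>0$, independent of $\mu$. Its martingale part has variance rate at most $4q/(\kappa\zeta)^2=o(1)$. So w.h.p., unless $|\phi|$ reaches $2\mu$ first, $F(\phi)$ increases by at least $c_4s_0/2$ within time $s_0$.

On the range $|\phi|\le2\mu$, however, $F$ varies by at most
$$\kappa^{-1}\log(1/\zeta)+(3\mu)^{1-2\alpha}=(3\mu)^{1-2\alpha}+o(1).$$
For small $\mu$ this is less than $c_4s_0/2$. So w.h.p. $|\phi|$ reaches $2\mu$, and $X$ is ready. ∎

*Proof of Lemma 4.9.* By (P0), $dx_A\le3d^{-\rho}$, so $\bar dx_A=o(g(x_A))$. By (11), light vertices are therefore negligible. For the same reason, and by (P0), Lemma 4.3 applies with $Y=Z_t$.

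By (4) and the hypothesis on $\Pi$, a vertex of $Z_t$ of weight at most $\Lambda$ has two edges to some remaining cluster with probability $o(1)$. This event is independent of its edges to $A$. So disturbed vertices change the drift by $o(g(x_A))$, and the first half of (7) follows. The second half follows from $\mathbb P[e(v,A)\ge1]\le3\min(1,w_vx_A)$ and (3). ∎

*Proof of Lemma 4.10.* Let $\Pi$ be the total pair weight of the other clusters, and stop if it exceeds $M^{2.1}$. Let $r(X)$ be the weight of $X$ without its heaviest member. Then $w(X)r(X)\le2\Pi(X)$, so each of these clusters has $w(X)\le2M^{1.05}$. A vertex $v$ entering $X$ raises $\Pi$ by at most $w_vw(X)$. There are three contributions to the drift of $\Pi$.

- Single-edge moves contribute $O(dW)$.
- At most $Cr(X)$ light vertices have two edges to $X$. Such vertices contribute $O(\bar d\,\Pi)$.
- By (8), $\min(x_A,x_B)\ge ct^{1/(1-\alpha)}$ for $t\ge T$. By Lemma 4.4 and (3), heavy vertices with at least two edges contribute at most $M^{-0.95+o(1)}\,t^{-(2-\alpha)/(1-\alpha)}\,\Pi$.

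We have $\bar dt_1=o(1)$, and $T^{-1/(1-\alpha)}\le M^{0.6}$ by (9). So the coefficient of $\Pi$ integrates to $o(1)$ over $[T,t_1]$. By Grönwall's inequality, the stopped process has expectation at most $M^{2+o(1)}$. Markov's inequality completes the proof. ∎

*Proof of Lemma 4.11.* Let $R=(\sum_{X\ne A,B}x_X^2)^{1/2}$, and stop if $R>d^{-1-9\rho}$. By Lemma 4.10, $R\le n^{-0.2}$ at time $t_1$. By (8), both $x_A$ and $x_B$ are at least $cd^{-1-2\rho}$. In particular, $g(x_A),g(x_B)\ge cd^{-\rho}$, so errors of mass $O(d^{-10\rho})$ are negligible in (7).

*Exceptional vertices.* Let $S$ consist of $U_t$ and the unvisited members of non-singleton clusters. Then $|S|\le2|U_t|=O(n/d)$. Call $v$ *exceptional* if $w_v>d^{1.1}$, if $v\in S$, if $v$ violates (P4), or if all its neighbors of weight at most $2d$ lie in $S$.

The first three kinds have mass $O(d^{-10\rho})$. Each remaining exceptional vertex sends at least $cw_v$ edges to members of $S$ of weight at most $2d$, and there are only $O(d|S|)=O(n)$ such edges. So the exceptional vertices have total mass $O(d^{-10\rho})$.

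*A union bound over states.* Condition on the visiting times. There are $\exp(O(n\log d/d))$ choices of $U_t$ and $S$. Fix one, and condition on $G[S]$.

The partition of $S$ is determined by recording, for each visited vertex, either that it stayed or one neighbor in the cluster that it joined. Under (P1), this leaves at most
$$\prod_{u\in U_{t_2}}(Cw_u)=\exp(O(n\log d/d))$$
possibilities, by (P0) and the AM–GM inequality. There are polynomially many choices of $A$, $B$, their volumes, and $m$.

For each such choice, the edges from $V\setminus S$ to $S$ are independent, with probabilities $p_{uv}$. Consider the following events for a vertex $v\notin S$, together with their mirror images:

- $\mathcal J_v$;
- $e(v,A)\ge1$;
- $e(v,X)\ge2$ for some $X\ne A,B$;
- the event of Lemma 4.4 for some $X\ne A,B$.

For each event, take the mass of the vertices in which it occurs, within one community and with weight at most $\Lambda$ or at most $d^{1.1}$. Note that $\Lambda\le d^{1.1}$. By Hoeffding's inequality, this mass is within $d^{-0.1}$ of its mean, except with probability $\exp(-cnd^{-0.4})$. This beats the number of choices. So w.h.p. the estimates hold for the actual state at all times in $[t_1,t_2]$.

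*Verifying (7).* For the actual state, (P1) and (P4) give (5). Among vertices of weight at most $\Lambda$, those with two edges to another cluster have mean mass $O(\Lambda^2R^2)=O(d^{-14\rho})$. Every other non-exceptional vertex of weight at most $\Lambda$ is undisturbed. So Lemma 4.3, with $Y=V\setminus S$, and (3) give (7) and its mirror image.

*Bounding $R$.* A single-edge move by a non-exceptional vertex $v$ raises $R^2$ by $O(w_vd/W^2)$. These increases total $O(1/n)$. Any other move into a cluster $X\ne A,B$ raises $R$ by at most $w_v/W$. By Lemma 4.4 with $\kappa=1$, moves of this second kind carry mass at rate at most
$$O(d^{-10\rho})+O\big(R^2/\min(x_A,x_B)^2\big)=O(d^{-10\rho}).$$
Their expected mass up to time $t_2$ is $O(d^{-1-10\rho})$. By Markov's inequality, w.h.p. $R$ stays below $d^{-1-9\rho}$. ∎

## D Auxiliary Claims

**Fact D.1.** A sum of independent Bernoulli variables with total mean $\lambda$ and parameters at most $p$ is within total variation distance $p\min(1,\lambda)$ of $\mathrm{Poi}(\lambda)$ [5]. The distance between $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda')$ is at most $|\lambda-\lambda'|$. For every $\lambda$, $\mathbb P[\mathrm{Poi}(\lambda)\le\lambda]\ge1/e$ [16].

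**Fact D.2** (Doob's inequality). Suppose that, up to a stopping time, the sum of the squared jumps of a pure jump process has expectation at most $q$. Then the increment of the process stays within $\lambda$ of its integrated drift up to that time, except with probability at most $q/\lambda^2$.

**Fact D.3** ([4, Corollary 3.12 and Remark 3.13]). Let a symmetric $n\times n$ matrix have independent centered entries on and above the diagonal, bounded by $s_*$ in absolute value. Suppose that the variances in each row sum to at most $s^2$. Then w.h.p. its norm is $O(s+s_*\sqrt{\log n})$.
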